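# A phase transition in long-term single-head continual learning in one-hidden-layer networks at finite load

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) requires a network to keep acquiring new tasks over long periods. When all tasks share one readout (single-head CL), infinite-width theory finds that earlier tasks have little effect on generalization on later ones. We show that this can fail at arbitrarily small positive load $\alpha$, the number of examples per task divided by the width.

We study nonlinear one-hidden-layer networks, including ReLU networks, that learn each task by globally minimizing the squared error plus an $L_2$ penalty on weight changes. The width tends to infinity at fixed load, before the number of tasks does. For well-conditioned data without outliers, we prove that a closed set of mean-field equations is exact whenever its solution satisfies an explicit stability bound.

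When input correlations between tasks decay exponentially with their separation, a time-averaged order parameter $\gamma$ controls the long-term behavior. It is computable from the data and independent of $\alpha$. If $\gamma<0$ and the load is small, the test error stays bounded. If $\gamma>0$, then at any load, from a sufficiently large initial readout, the test error on task $t$ grows as $\sqrt t$.

For a family of interpolated tasks with orthonormal inputs, we obtain the phase diagram at small load from any initial readout scale, including $t^{1/3}$ growth on the boundary. Finally, consider an interpolating ReLU network with unit-variance initialization, trained on distinct orthonormal inputs with balanced binary labels. Infinite-width theory predicts no interference, yet both test error and forgetting grow as $\sqrt t$ for every $0<\alpha\le1.1$.

## 1 Introduction

A network that learns tasks one after another can fail in two ways. It can lose old tasks [2], or it can become worse at acquiring new ones [3]. The standard defense against the first failure is to penalize changes to the weights [4]. What this penalty does to new learning over a long sequence is much less clear.

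Shan, Li and Sompolinsky [1] studied both failures with statistical mechanics. For task-specific readouts (multi-head CL), one hidden layer and short sequences, their replica calculation predicts a transition to *catastrophic anterograde interference*, in which the test error on the new task diverges. This requires a load $\alpha>1$. For single-head CL they treated arbitrarily long sequences, but only at $\alpha\to0$. There they found weak anterograde effects and forgetting that saturates. They left single-head CL at finite load as an open problem.

That problem has two difficulties. At finite load the readout weights move by amounts of order one, so the network is no longer a kernel machine and each task is a nonconvex optimization problem. In addition, long-term behavior depends on small effects accumulated over many tasks, and these effects need not vanish as $\alpha$ decreases.

We address both difficulties for one hidden layer. Theorem 1 gives exact finite-load equations for well-conditioned data without outliers, under a stability bound. Theorem 2 solves their long-time behavior when correlations between tasks decay exponentially. It identifies an order parameter (OP) whose sign separates a *bounded* regime, proved at small load, from a *runaway* regime, proved at any load for a large initial readout. In the runaway regime the readout norm and the test error diverge. Single-head CL therefore has its own transition to catastrophic anterograde interference, and widening the network only postpones it. Two examples with orthonormal inputs show that the runaway also occurs from standard initializations.

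## 2 Minimum-Perturbation Framework of CL

Task $t$ is a dataset $D_t=(X_t,Y_t)$ of $P$ examples. The rows of $X_t\in\mathbb R^{P\times N_0}$ have unit norm. The network has parameters $\Theta=(\boldsymbol a,W)$ and computes

$$f_\Theta(x)=\frac1{\sqrt N}\sum_{i=1}^N a_i\,\phi(w_i\cdot x).$$

The activation $\phi$ is nonconstant, 1-Lipschitz and $C^1$ outside a finite set. The initial weights are independent, with $w_{i0}\sim\mathcal N(0,\sigma^2I)$ and $a_{i0}\sim\mathcal N(0,u_0)$, where $u_0>0$. At time $t$ the network adopts any global minimizer $\Theta_t$ of

$$E_t(\Theta)=\frac12\|\Theta-\Theta_{t-1}\|^2+\frac1{2\varepsilon}\|f_\Theta(X_t)-Y_t\|^2 . \tag{1}$$

Here $\varepsilon\ge0$ is the regularization strength, and $\varepsilon=0$ imposes exact interpolation. Up to normalization, this is the cost of [1] in the limit $\beta,\lambda\to\infty$ with $\lambda/\beta\to\varepsilon$. The case $\varepsilon=0$ is their minimum-perturbation rule. Unlike [1], we apply the rule to the first task as well.

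Let $g\sim\mathcal N(0,\sigma^2)$. If $\mathbb E\phi(g)\neq0$, as for ReLU, a constant can be added to the output at negligible cost, and we set $J=I-\mathbf 1\mathbf 1^\top/P$. Otherwise we set $J=I$. The error on a *probe* dataset $D=(X_*,Y_*)$ of size $P$ is

$$\mathcal L(f,D)=\|J(f(X_*)-Y_*)\|^2/P .$$

We write $G_t=\mathcal L(f_{\Theta_t},D_t^{\rm test})$ for the test error on the current task and $F_{t,1}=\mathcal L(f_{\Theta_t},D_1)$ for forgetting. Their orders of growth below are unchanged if $J$ is omitted (SI C.4).

Two kernels enter the theory. With $w\sim\mathcal N(0,\sigma^2I)$,

$$K(x,x')=\operatorname{Cov}\big(\phi(w\cdot x),\phi(w\cdot x')\big),\qquad \Lambda(x,x')=(x\cdot x')\,\mathbb E\,\phi'(w\cdot x)\phi'(w\cdot x').$$

Their diagonal values are $k=\operatorname{Var}\phi(g)$ and $\kappa=\mathbb E\phi'(g)^2$. We put

$$\Sigma_{ts}=X_tX_s^\top,\qquad K_{ts}=JK(X_t,X_s)J,\qquad \Lambda_{ts}=J\Lambda(X_t,X_s)J.$$

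The last two act on the range of $J$. The index $*$ refers to the probe. For a scalar matrix $R$, the block matrix $R\circ K$ has blocks $R_{ts}K_{ts}$. The subscript "low" keeps only the blocks with $s\le t$.

We take $N,P\to\infty$ with $P/N\to\alpha>0$, and $N_0$ may grow arbitrarily fast. The data are deterministic. We assume the following for each fixed number of tasks and all large $N$.

- **A1 (conditioning).** $\|\Sigma_{ts}\|\le C$ and $\|Y_t\|^2\le CP$, including for the probe. For training sets, $\Sigma_{tt}\succeq cI$.
- **A2 (no outliers).** Let $\mathcal W$ be any fixed product of $J$ and blocks of $\Sigma,K,\Lambda$. Then $\|\mathcal WY_t\|_\infty=o(\sqrt P)$.

For example, A2 holds if the labels and the absolute row sums of the $\Sigma_{ts}$ are bounded.

## 3 Networks with a Shared Readout at Finite Load

The theory replaces the network by a scalar process $a_t$, representing a typical readout weight, and a vector process $v_t$, representing the Lagrange multipliers of the training examples:

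$$a_t=a_{t-1}+\xi_t+\sum_{s=1}^t(Q_{ts}-\chi_{ts})\,a_s, \tag{2}$$

$$JY_t=\eta_t+\sum_{s=1}^t\big(R_{ts}K_{ts}+U_{ts}\Lambda_{ts}\big)v_s+\varepsilon v_t. \tag{3}$$

The variables $a_0,\xi,\eta$ are independent centered Gaussians with covariances $u_0$, $\Xi$ and $U\circ K$. Write the solution of (3) as $v=\mathcal G(JY-\eta)$. The self-consistency conditions are

$$\begin{gathered}U_{ts}=\mathbb Ea_ta_s,\qquad R_{ts}=\frac{\partial a_t}{\partial\xi_s},\qquad \chi_{ts}=\frac{\operatorname{Tr}(\mathcal G_{ts}K_{st})}N,\\ \Xi_{ts}=\frac{\mathbb E\,v_t^\top K_{ts}v_s}N,\qquad Q_{ts}=\frac{\mathbb E\,v_t^\top\Lambda_{ts}v_s}N\,\mathbf 1_{s\le t}.\end{gathered} \tag{4}$$

With the shift matrix $S_{ts}=\mathbf 1_{t=s+1}$, the first two conditions read

$$R=(I-S-Q+\chi)^{-1},\qquad U=R\,(u_0e_1e_1^\top+\Xi)\,R^\top. \tag{5}$$

We write $u_t=U_{tt}$. At $\alpha=0$ we have $R_{ts}=1$ for $s\le t$ and $U_{ts}=u_0$. Equation (3) then becomes sequential regression with the neural tangent kernel $K+u_0\Lambda$. At finite load, the two parts of this kernel are renormalized separately.

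Call a sequence of solutions for $t\le T$ *regular* if $U,R,Q$ stay bounded as $N\to\infty$, $R_{tt}\ge0$, $u_t\ge c$, and the stability bound

$$\|\Sigma_{tt}\|\;\mathbb E\|v_t\|^2/N\le1-c \tag{6}$$

holds, for some $c>0$. We allow errors $o(1)$ in (5).

**Theorem 1.** *Assume A1 and A2, and suppose that (2)–(4) have a regular solution up to time $T$. For every choice of global minimizers and all $s,t\le T$,*

$$\boldsymbol a_t\cdot\boldsymbol a_s/N-U_{ts}\to0,$$

$$\mathcal L(f_{\Theta_t},D)-\frac1P\,\mathbb E\Big\|JY_*-\eta_*-\sum_{s\le t}\big(R_{ts}K_{*s}+U_{ts}\Lambda_{*s}\big)v_s\Big\|^2\to0 \tag{7}$$

*in probability. Here $\eta_*$ is jointly Gaussian with $\eta$, with $\mathbb E\eta_*\eta_s^\top=U_{ts}K_{*s}$ and $\mathbb E\eta_*\eta_*^\top=u_tK_{**}$.*

The proof is in SI B. In every result below, the existence of a regular solution is proved.

## 4 Phase Transition in Long-Term CL

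### 4.1 Task-Relation Order Parameters

We now consider environments whose inputs decorrelate over time. The labels may be related in any way.

- **A3 (decorrelation).** The constants in A1 do not depend on $t$, and $\|\Sigma_{ts}\|\le Cq^{|t-s|}$ for some $q\in(0,1)$. Each test set $D_t^{\rm test}$ is a probe with $\|\Sigma_{*s}\|\le Cq^{t-s}$ for $s\le t$. The Gram matrix of its inputs together with the distinct training inputs is $\succeq cI$.

Let $\zeta$ be a centered Gaussian process with covariance $K$. Apply sequential interpolation with the kernel $\Lambda$ once to the labels and once to $\zeta$. The resulting coefficients are

$$p=\Lambda_{\rm low}^{-1}JY,\qquad r=\Lambda_{\rm low}^{-1}\zeta .$$

They define three OPs.

**Table 1. The order parameters.**

| OP | Time average of | Meaning |
|---|---|---|
| $\gamma_{\rm drive}$ | $2\,Y_t\cdot p_t/P$ | work needed to follow the labels |
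| $\gamma_{\rm damp}$ | $\mathbb E\,r_t^\top K_{tt}r_t/P$ | readout motion spent cancelling random outputs |
| $\gamma_{\rm res}$ | $\mathbb E\lVert r_t\rVert^2/P$ | size of the multipliers that cancel these outputs |

We assume that each entry converges as $N\to\infty$. We also assume that its averages over windows of $n$ tasks converge as $n\to\infty$, uniformly in the position of the window. The combination that matters is

$$\boxed{\ \gamma=\gamma_{\rm drive}-\gamma_{\rm damp}-2\varepsilon\gamma_{\rm res}\ } \tag{8}$$

It depends on neither $\alpha$ nor $u_0$.

### 4.2 The Bounded and Runaway Regimes

Limits in $t$ are taken after $N\to\infty$. Thus $x_t\sim b_t$ means that, for each $\delta>0$ and each sufficiently large $t$, the probability that $|x_t/b_t-1|>\delta$ tends to zero as $N\to\infty$. The notations $O(\cdot)$ and $\asymp$ are read in the same way, with constants independent of $t$.

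**Theorem 2.** *Assume A1–A3 and that the OPs exist.*

*(a) If $\gamma<0$, there is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $u_0>0$, both $\|\boldsymbol a_t\|^2/N$ and $G_t$ are $O(1)$.*

*(b) If $\gamma>0$, then for each $\bar\alpha<\infty$ there is $u_*$ such that, for all $0<\alpha\le\bar\alpha$ and $u_0\ge u_*$,*

$$\|\boldsymbol a_t\|^2/N\sim\sqrt{2\alpha\gamma t},\qquad G_t\sim\nu_t\sqrt{2\alpha\gamma t}. \tag{9}$$

*Here $\nu_t=\mathbb E\|\zeta_*-\sum_{s\le t}\Lambda_{*s}r_s\|^2/P$ lies between two positive constants.*

*(c) Suppose $\|JY_t\|^2\ge cP$ for all $t$, and fix any $u_0>0$. If all labels are multiplied by a sufficiently large constant, then $\gamma>0$ and (9) holds for all sufficiently small $\alpha>0$.*

The proof is in SI C. The mechanism can be seen from the stationarity condition for the readout. In terms of the multipliers $v$, it gives

$$\|\boldsymbol a_t\|^2-\|\boldsymbol a_{t-1}\|^2=2v\cdot Y_t-\|\boldsymbol a_t-\boldsymbol a_{t-1}\|^2-2\varepsilon\|v\|^2 .$$

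A larger readout lets the network fit the labels with smaller changes to $W$, so the penalty favors growth of the readout. The other two terms oppose this growth. When $u_t$ is large, all three are of order $P/u_t$, and their coefficients are the three terms of (8). Hence $u_t^2$ changes by about $2\alpha\gamma$ per task. On unseen inputs, the growing readout amplifies the random part of the hidden features.

Since $\gamma_{\rm res}>0$ (SI C.3), a sequence with $\gamma_{\rm drive}>\gamma_{\rm damp}$ has a critical regularization strength

$$\varepsilon_c=\frac{\gamma_{\rm drive}-\gamma_{\rm damp}}{2\gamma_{\rm res}}.$$

Part (b) applies below $\varepsilon_c$ and part (a) above it.

### 4.3 Phase Diagram for Sequences with Input Turnover

The following sequences are modeled on the target-distractor tasks of [1]. Distinct inputs are orthonormal, and each appears in a single run of consecutive tasks of bounded length. For $t\ge2$, a fraction $\rho<1$ of the inputs is carried over from task $t-1$. Labels are $\pm1$, and a fraction $\rho_{\rm flip}$ of the carried labels is reversed. In each task, the labels sum to zero over the new inputs and over the reversed ones. Test inputs are training inputs rotated by a fixed acute angle toward new orthogonal directions.

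**Corollary 1.** *For these sequences and $\varepsilon=0$,*

$$\gamma=\frac{2(1-\rho+2\rho\rho_{\rm flip})}{\kappa}-\frac{(1-\rho)k^2}{\kappa^2}. \tag{10}$$

*For all sufficiently small $\alpha>0$ and every $u_0>0$:*

- *if $\gamma>0$, then (9) holds;*
- *if $\gamma=0$, then $\|\boldsymbol a_t\|^2/N\asymp G_t\asymp t^{1/3}$;*
- *if $\gamma<0$, then $G_t=O(1)$, and for large $t$, $\|\boldsymbol a_t\|^2/N=k(1-\rho)/(\kappa^2|\gamma|)+O(\sqrt\alpha)$.*

For ReLU, $k=\sigma^2(\pi-1)/(2\pi)$ and $\kappa=1/2$. The runaway regime is then

$$\sigma^4\Big(1-\frac1\pi\Big)^2<4\Big(1+\frac{2\rho\rho_{\rm flip}}{1-\rho}\Big).$$

It contains every $\sigma^2<2\pi/(\pi-1)\approx2.93$, and conflict between consecutive tasks enlarges it.

### 4.4 Interference Between Orthogonal Tasks

When $\rho=0$, all blocks $K_{ts}$ and $\Lambda_{ts}$ with $t\ne s$ vanish. The $\alpha=0$ equations then give no forgetting and no anterograde effect. At finite load this case can be solved over an explicit range of $\alpha$.

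**Corollary 2.** *Take ReLU, $\sigma^2=u_0=1$, $\varepsilon=0$, and the sequence of Section 4.3 with $\rho=0$. Then $\gamma=4-(1-1/\pi)^2$, and for every $0<\alpha\le1.1$,*

$$\|\boldsymbol a_t\|^2/N\sim\sqrt{2\alpha\gamma t},\qquad G_t\asymp\sqrt t,\qquad F_{t,1}\sim\frac{\pi-1}{2\pi}\sqrt{2\alpha\gamma t}.$$

Both corollaries are proved in SI D.

## 5 Discussion

**Related Works.** Many exact results on CL concern linear or kernel models [5, 6, 7]. There the effective kernel is fixed, so the mechanism above is absent. Schliserman et al. [8] describe weakly regularized CL in homogeneous networks as a sequence of nonconvex projections. They prove local convergence and show that global convergence can fail. We determine the outcome of such projections from a random initialization, in high dimension. Karpel et al. [9] obtain exact asymptotics for linear classifiers and diagonal linear networks. Graldi et al. [10] study scaling limits of CL under gradient descent.

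Kernel renormalization at finite load was introduced by Li and Sompolinsky [11], and applied non-rigorously to sequential learning in [1, 12]. Equations (2)–(4) have the correlation-response structure that Bordelon and Pehlevan [13] derived for gradient descent in linear networks. Our proof uses the leave-one-neuron-out method of Louart, Liao and Couillet [14], together with a duality argument that controls all global minimizers. The identity for the readout norm is a discrete relative of the balance laws of gradient flow [15].

**Architecture.** In (9), the width enters only through the product $\alpha t$. Doubling the width therefore doubles the number of tasks needed to reach a given large error. In particular, the limits $\alpha\to0$ and $t\to\infty$ do not commute.

**Anterograde Effects.** It was suggested in [1] that single-head CL can outperform multi-head CL at $\alpha>1$. For orthogonal tasks and $1<\alpha\le1.1$, the solution in SI D supplies the single-head half of this comparison, since the test error is finite for each fixed $t$. Corollary 2 shows that it nevertheless diverges over time. Weight growth accompanies loss of plasticity in experiments [3], although our learner continues to fit its training data and loses only its ability to generalize.

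**Extensions and Limitations.** Our results concern one hidden layer and exact minimizers of (1). They do not cover gradient descent, finite temperature, weight decay, or a number of tasks that grows with $N$. Condition (6) is sufficient, and we do not know when it is necessary. In Bayesian networks, kernel renormalization has been argued to fail at high load through the condensation of a few neurons [16]. Finally, A3 needs an input dimension that grows with the total number of examples. It also excludes correlations that persist forever, as in partially permuted datasets. Theorem 1 allows such correlations, but their long-time behavior remains open.

---

# Supplementary Information

## A Kernel Functions and Gaussian Inequalities

By the Hermite expansion, $K$ and $\Lambda$ are power series in $x\cdot x'$ with no constant term. Their coefficients are nonnegative and sum to $k>0$ and $\kappa\in(0,1]$, respectively. Entrywise multiplication by a matrix of inner products of unit vectors does not increase the operator norm. If that matrix is a Gram matrix, it does not decrease the smallest eigenvalue of a symmetric matrix. Therefore

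$$\|K(X,X')\|\le k\|XX'^\top\|,\qquad K(X,X)\succeq k\,\lambda_{\min}(XX^\top)I. \tag{S1}$$

The same bounds hold for $\Lambda$ with $\kappa$ in place of $k$.

We use two facts about a function $h$ of a standard Gaussian vector.

- **Poincaré inequality [17].** If $h$ is locally Lipschitz and $p\ge1$, then $\mathbb E|h-\mathbb Eh|^p\le C_p\,\mathbb E\|\nabla h\|^p$.
- **Second-order Poincaré inequality [18, Theorem 2.2].** Let $h\in C^2$ have a finite fourth moment. Its total variation distance from the Gaussian with the same mean and variance is at most $C(\mathbb E\|\nabla h\|^4\,\mathbb E\|\nabla^2h\|_{\rm op}^4)^{1/4}/\operatorname{Var}h$.

## B Finite-Load Theory

We first solve a linear system that has the mean-field statistics. We then turn its solution into network weights, and show that every global minimizer is close to those weights.

In this section $T$ is fixed, and it suffices to evaluate the probe at time $T$. We write $x\prec b$ if every moment of $\|x\|/b$ is bounded uniformly in $N$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

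### B.1 An Auxiliary Linear System

The vectors $\varphi_{it}=J\phi(X_tw_{i0})$ are centered and independent across $i$. Fix the regular solution, put $\hat a_{i0}=a_{i0}$, and define $\hat a,\hat v$ by

$$\hat a_{it}=\hat a_{i,t-1}+\frac{\varphi_{it}\cdot\hat v_t}{\sqrt N}+\sum_{s=1}^tQ_{ts}\hat a_{is}, \tag{S2}$$

$$JY_t=\frac1{\sqrt N}\sum_i\hat a_{it}\varphi_{it}+\sum_{s=1}^tU_{ts}\Lambda_{ts}\hat v_s+\varepsilon\hat v_t. \tag{S3}$$

Append the probe as a last block by setting $\hat a_{i*}=\hat a_{iT}$ and

$$\hat v_*=JY_*-\frac1{\sqrt N}\sum_i\hat a_{iT}\varphi_{i*}-\sum_{s\le T}U_{Ts}\Lambda_{*s}\hat v_s.$$

Let $\Phi_i$ be block diagonal, with the columns $\varphi_{it}/\sqrt N$ as its blocks. The system becomes

$$\hat a_i=B(a_{i0}e_1+\Phi_i^\top\hat v),\qquad L\hat v+\sum_i\Phi_i\hat a_i=JY.$$

Here $B=(I-S-Q)^{-1}$, extended by repeating its last row and adding a zero column. By (6) and (S1), $Q_{tt}\le1-c$. So $B$ is bounded and lower triangular, with nonnegative diagonal. The deterministic matrix $L$ is bounded and block lower triangular, with symmetric diagonal blocks $\succeq cI$.

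Extend $R$ in the same way as $B$, and extend $U$ by repeating its last row and column. Then $\mathcal G=(L+R\circ K)^{-1}$, and the last block of $v=\mathcal G(JY-\eta)$ is the residual in (7). A superscript $(i)$ means that neuron $i$ is omitted from the system.

**Lemma 1.**

*(a) $\hat{\boldsymbol a}_t\cdot\hat{\boldsymbol a}_s/N=U_{ts}+o(1)$ and $\sum_i\hat a_{it}=o(N)$. For bounded deterministic $M$, $\hat v^\top M\hat v=\mathbb E\,v^\top Mv+o(N)$.*

*(b) $\hat a_i\prec1$ and $\hat v-\hat v^{(i)}\prec1$. The second bound also holds when two neurons are omitted.*

*(c) $\|\hat v_s\|_\infty+\|\Sigma_{rs}\hat v_s\|_\infty=o(\sqrt N)$ for $s\le T$ and every block $r$.*

*(d) $\hat a_{it}/\sqrt{u_t}$ converges in law to $\mathcal N(0,1)$.*

*Proof.* **Concentration.** Let $A_t$ have columns $\varphi_{it}/\sqrt N$. For a unit vector $n$, the variable $n\cdot\varphi_{it}$ is centered and $C$-Lipschitz in $w_{i0}$, hence sub-Gaussian. A net argument gives $\|A_t\|\prec1$.

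The matrix $L+\sum_i\Phi_iB\Phi_i^\top$ is block triangular with diagonal blocks $\succeq cI$. Its inverse therefore satisfies $\hat{\mathcal G}\prec1$, and $\hat{\boldsymbol a},\hat v\prec\sqrt N$.

A perturbation $dW$ of the initial weights changes $A_t$ by at most $C\|dW\|_F/\sqrt N$ in Frobenius norm. So the Jacobian of $(\hat{\boldsymbol a},\hat v)$ with respect to $\Theta_0$ has operator norm $\prec1$. By the Poincaré inequality, $n\cdot\hat v$ has fluctuations $\prec1$. Likewise, the normalized quantities in (a) and $\operatorname{Tr}(M\hat{\mathcal G})/N$ have fluctuations $\prec N^{-1/2}$.

**Removing one neuron.** Put $\chi_i=\Phi_i^\top\hat{\mathcal G}^{(i)}\Phi_i$ and $R_i=(I+B\chi_i)^{-1}B$. Direct elimination gives

$$\begin{gathered}\hat v=\hat v^{(i)}-\hat{\mathcal G}^{(i)}\Phi_i\hat a_i,\qquad \hat a_i=R_i\big(a_{i0}e_1+\Phi_i^\top\hat v^{(i)}\big),\\ \hat{\mathcal G}\Phi_iB=\hat{\mathcal G}^{(i)}\Phi_iR_i.\end{gathered} \tag{S4}$$

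The matrix $I+B\chi_i$ is triangular with diagonal entries at least 1, so $R_i\prec1$. By independence, $\Phi_i^\top\hat v^{(i)}\prec1$. This proves (b), where for two neurons we apply the argument twice.

Define $\mathcal T(M)_{ts}=\operatorname{Tr}(M_{ts}K_{st})/N$. If $M\prec1$ is independent of neuron $i$, the Poincaré inequality gives

$$\Phi_i^\top M\Phi_i-\mathcal T(M)\prec N^{-1/2}.$$

Also, $\hat{\mathcal G}-\hat{\mathcal G}^{(i)}$ has bounded rank. Hence $R_i-R'\prec N^{-1/2}$ for the deterministic matrix $R'=(I+B\,\mathcal T(\mathbb E\hat{\mathcal G}))^{-1}B$. In particular, $\mathbb E\hat a_i=o(1)$.

**Responses.** By (S4), $I=\hat{\mathcal G}L+\sum_i\hat{\mathcal G}^{(i)}\Phi_iR_i\Phi_i^\top$. Multiplying by a bounded deterministic $M$ and taking traces gives

$$\operatorname{Tr}M=\operatorname{Tr}\big(\hat{\mathcal G}(L+R'\circ K)M\big)+o(N).$$

Replace $M$ by $(L+R'\circ K)^{-1}M$. It follows that $\hat{\mathcal G}$ and $(L+R'\circ K)^{-1}$ have the same normalized traces against $M$, up to $o(1)$. On the training indices, both $Z=R'$ and $Z=R$ therefore satisfy

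$$\big[I-S-Q+\mathcal T\big((L+Z\circ K)^{-1}\big)\big]Z=I+o(1). \tag{S5}$$

The $t$-th diagonal entry on the left is

$$(1-Q_{tt})Z_{tt}+\frac1N\operatorname{Tr}\big[Z_{tt}K_{tt}(L_{tt}+Z_{tt}K_{tt})^{-1}\big].$$

It increases in $Z_{tt}\ge0$ with slope at least $c$. Thus $R'_{tt}=R_{tt}+o(1)$.

For $t>s$, entry $(t,s)$ of (S5) is affine in $Z_{ts}$ once the entries of smaller lag are fixed. Its slope is $(1-m_{ts})/R_{tt}+o(1)$, where

$$m_{ts}=R_{tt}R_{ss}\operatorname{Tr}(\mathcal G_{tt}K_{ts}\mathcal G_{ss}K_{st})/N.$$

To bound this, let $\tilde K_{ts}=(R_{tt}\mathcal G_{tt})^{1/2}K_{ts}(R_{ss}\mathcal G_{ss})^{1/2}$. The block matrix $\tilde K$ is positive semidefinite, and $\tilde K_{ss}\preceq I$. Hence, for all $t,s\le T$,

$$m_{ts}=\frac{\|\tilde K_{ts}\|_F^2}N\le\frac{\operatorname{Tr}\tilde K_{tt}}N=1-(1-Q_{tt})R_{tt}+o(1)\le1-c. \tag{S6}$$

The last step uses $R_{tt}\ge c$, which follows from (5). Induction on the lag now gives $R'=R+o(1)$. The probe rows agree as well, since both repeat row $T$.

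**Correlations.** Put $U'=\mathbb E\hat a_1\hat a_1^\top$ and $\hat\eta=\sum_i\Phi_i\hat a_i-(R\circ K)\hat v$. Then $\hat v=\mathcal G(JY-\hat\eta)$ exactly.

Let $z=n+M\hat v$, with deterministic $\|n\|\le C\sqrt N$ and $\|M\|\le C$. By exchangeability and (S4),

$$\begin{aligned}\frac1N\mathbb E\,z^\top\sum_i\Phi_i\hat a_i&=\mathbb E\,\hat a_1^\top\Phi_1^\top z^{(1)}-\mathbb E\,\hat a_1^\top\Phi_1^\top M\hat{\mathcal G}^{(1)}\Phi_1\hat a_1\\&=\frac1N\mathbb E\,z^\top(R\circ K)\hat v-\frac1N\operatorname{Tr}\big(M\mathcal G(U'\circ K)\big)+o(1).\end{aligned}$$

Taking $M=0$ gives $\|\mathbb E\hat\eta\|=o(\sqrt N)$. Taking $z=M'\hat\eta=M'(JY-\mathcal G^{-1}\hat v)$ gives

$$\mathbb E\,\hat\eta^\top M'\hat\eta=\operatorname{Tr}\big(M'(U'\circ K)\big)+o(N).$$

So $\mathbb E\hat v=\mathcal GJY+o(\sqrt N)$, and quadratic forms of $\hat v$ have the mean-field expectations with noise covariance $U'\circ K$.

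Now take the second moment of $\hat a_1$ in (S4) and subtract (5). The difference $\Delta=U'-U$ satisfies

$$\Delta=R\,\mathcal T\big(\mathcal G(\Delta\circ K)\mathcal G^\top\big)R^\top+o(1).$$

Entry $(t,s)$ on the right is $m_{ts}\Delta_{ts}$ plus bounded multiples of entries with smaller index sum. By (S6) and induction, $\Delta=o(1)$. Together with concentration, this proves (a).

**Absence of outliers.** The blocks of $\mathcal G$ are sums of products of kernel blocks and the inverses $\mathcal G_{tt}$. Each $\mathcal G_{tt}$ inverts a symmetric matrix with spectrum in $[c,C]$, so it can be approximated uniformly by polynomials in that matrix. Thus A2 gives (c) for $\mathcal GJY$, and hence for $\mathbb E\hat v$. The fluctuations of each coordinate have bounded fourth moments, so the largest is $O(N^{1/4})$. This proves (c).

**Gaussian readouts.** Condition on all neurons other than $i$. Up to $o(1)$, $\hat a_{it}$ equals

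$$R_{t1}a_{i0}+\sum_sR_{ts}\,\hat v_s^{(i)}\cdot\phi(X_sw_{i0})/\sqrt N.$$

This variable is centered and has variance $u_t+o(1)$. Replace $\phi$ by a mollification with the same Gaussian mean. By (S1), applied to the difference of the two functions, the $L^2$ error can be made arbitrarily small. After the replacement, the gradient is bounded and the Hessian has norm $O(\max_{s\le T}\|\hat v_s^{(i)}\|_\infty/\sqrt N)=o(1)$. The second-order Poincaré inequality gives (d). ∎

### B.2 From the Linear System to the Network

Below, $\odot$ denotes the entrywise product of vectors.

**Lemma 2.** *Let $z$ be deterministic, with $\|z\|\le C$ and $\|z\|_\infty+\|\Sigma_{rs}z\|_\infty\to0$. Let $w\sim\mathcal N(0,\sigma^2I)$ and $b=\Sigma_{rs}(\phi'(X_sw)\odot z)$. Then:*

*(a) $\|b\|_\infty=o(1)$.*

*(b) For functions with $|\omega|\le2$, $\limsup_N\mathbb E\|\omega(X_rw)\odot b\|^2\to0$ as $\mathbb E\omega(g)^2\to0$.*

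*(c) The vector $\phi'(X_rw)\odot b$ has mean $\Lambda(X_r,X_s)z$, and its covariance tends to zero in operator norm.*

*Proof.* Choose a Lipschitz function $\psi$ with $|\psi|\le1$ and $\mathbb E(\phi'-\psi)(g)^2\le\delta$. Define $\tilde b$ using $\psi$ in place of $\phi'$. Then $\mathbb E\|b-\tilde b\|^2\le C\delta$.

The coordinate $\tilde b_\mu$ has mean $(\Sigma_{rs}z)_\mu\,\mathbb E\psi(g)$. Its Lipschitz constant $l_\mu$ obeys $l_\mu^2\le C_\psi\sum_\nu(\Sigma_{rs})_{\mu\nu}^2z_\nu^2$. Thus $\max_\mu l_\mu\to0$ and $\sum_\mu l_\mu^2\le C_\psi$. The Poincaré inequality gives

$$\sum_\mu\mathbb E(\tilde b_\mu-\mathbb E\tilde b_\mu)^4\to0,\qquad \sum_\mu(\mathbb E\tilde b_\mu^4)^{1/2}\le C_\psi.$$

The first bound gives (a) for $\tilde b$. The second, with Cauchy–Schwarz, gives (b) for $\tilde b$. Letting $\delta\to0$ gives both for $b$.

For (c), the mean is immediate. By (b), we may replace the vector by $\psi(X_rw)\odot\tilde b$, with an $L^2$ error that vanishes as $\delta\to0$. Its inner product with any unit vector has gradient at most $C_\psi(\|\tilde b\|_\infty+\|z\|_\infty)$. The Poincaré inequality finishes the proof. ∎

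Define candidate weights $\hat\Theta_t=(\hat{\boldsymbol a}_t,\hat W_t)$ by

$$\hat w_{it}=\hat w_{i,t-1}+\hat a_{it}d_{it},\qquad d_{it}=X_t^\top\big(\phi'(X_tw_{i0})\odot\hat v_t\big)/\sqrt N,$$

with $\hat\Theta_0=\Theta_0$. Then $\hat w_{it}-w_{i0}\prec1$. Also define

$$h_t(w)=\frac{\hat v_t\cdot\phi(X_tw)}{\sqrt N},\qquad \omega_\tau(x)=\sup_{0<|y|\le\tau}\frac{|\phi(x+y)-\phi(x)-\phi'(x)y|}{|y|}.$$

We have $\nabla h_t(w_{i0})=d_{it}$ and $\omega_\tau\le2$. By dominated convergence, $\mathbb E\omega_\tau(g)^2\to0$ as $\tau\to0$.

**Lemma 3.** *Fix $t\le T$ and any block $r$, and put $\delta_i=X_r(\hat w_{it}-w_{i0})$.*

*(a) For each $\tau>0$, only $o(N)$ neurons have $\|\delta_i\|_\infty>\tau$.*

*(b) $Jf_{\hat\Theta_t}(X_r)=A_r\hat{\boldsymbol a}_t+\sum_{s\le t}U_{ts}\Lambda_{rs}\hat v_s+o(\sqrt N)$.*

*(c) $\sum_i\big(\hat a_{it}-\hat a_{i,t-1}-h_t(\hat w_{it})\big)^2=o(N)$.*

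*Proof.* We have $\delta_i=\sum_{s\le t}\hat a_{is}b_{is}$, where $b_{is}=X_rd_{is}$. By Lemma 1(b,c), Lemma 2 applies conditionally with $z=\hat v_s^{(i)}/\sqrt N$. Using $\hat v^{(i)}$ in place of $\hat v$ changes $b_{is}$ by $o(1)$. All single-neuron quantities below are $\prec1$, so convergence in probability implies convergence of their moments.

Part (a) follows from Lemma 2(a) and exchangeability.

For (b), write

$$\phi(X_r\hat w_{it})=\phi(X_rw_{i0})+\phi'(X_rw_{i0})\odot\delta_i+\mathrm{rem}_i.$$

The remainder satisfies

$$\|\mathrm{rem}_i\|^2\le\|\omega_\tau(X_rw_{i0})\odot\delta_i\|^2+4\|\delta_i\|^2\,\mathbf 1\{\|\delta_i\|_\infty>\tau\}.$$

By Lemma 2(a,b), $\mathbb E\|\mathrm{rem}_i\|^2\to0$. Cauchy–Schwarz then gives $N^{-1/2}\sum_i\hat a_{it}\,\mathrm{rem}_i=o(\sqrt N)$.

For the linear term, put $y_i=\phi'(X_rw_{i0})\odot b_{is}-\Lambda(X_r,X_s)\hat v_s/\sqrt N$. If neurons 1 and 2 are omitted from $\hat v$, then $y_1$ and $y_2$ become conditionally independent and centered. Lemma 2(c) thus gives $y_1\cdot y_2=o(1)$. By exchangeability,

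$$\mathbb E\Big\|\frac1N\sum_i\hat a_{it}\hat a_{is}y_i\Big\|^2\to0.$$

Together with Lemma 1(a), this proves (b).

For (c), take $r=t$. Lemmas 2(c) and 1(a) give $d_{it}\cdot d_{is}=Q_{ts}+o(1)$ for $s\le t$. Hence

$$h_t(\hat w_{it})=\varphi_{it}\cdot\hat v_t/\sqrt N+\sum_{s\le t}Q_{ts}\hat a_{is}+o(1).$$

Comparing with (S2) proves (c). ∎

### B.3 Global Minimizers: Proof of Theorem 1

We show by induction on $t$ that

$$\|\Theta_t-\hat\Theta_t\|=o(\sqrt N). \tag{S7}$$

For inputs $X$, let $\tilde A(W)$ have columns $(\phi(Xw_i)-\mathbb E\phi(g)\mathbf 1)/\sqrt N$. It is $C/\sqrt N$-Lipschitz in $W$, and $\|\tilde A(W_0)\|=O(1)$. So the map $\Theta\mapsto Jf_\Theta(X)=J\tilde A(W)\boldsymbol a$ is $O(1)$-Lipschitz within distance $O(\sqrt N)$ of $\Theta_0$. Given (S7), Theorem 1 therefore follows from Lemmas 1(a) and 3(b).

**An exact fit near the candidate.** We construct $\Theta'$ with $\|\Theta'-\hat\Theta_t\|=o(\sqrt N)$ and $f_{\Theta'}(X_t)=Y_t-\varepsilon\hat v_t$. By (S3) and Lemma 3(b), the candidate satisfies this equation up to $o(\sqrt N)$ after $J$ is applied.

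Suppose $\mathbb E\phi(g)\ne0$. By Lemma 1(a), the average residual is $o(\sqrt N)$. Adding $x$ to every readout weight changes that average by $x(\sqrt N\,\mathbb E\phi(g)+O(1))$. A shift $x=o(1)$ therefore removes it. In either case, we are left with a residual $e$ of norm $o(\sqrt N)$.

Choose an interval $[x_0-3\tau,x_0+3\tau]$ on which $\phi'$ has constant sign and $|\phi'|\ge c$. By Hoeffding's inequality, with probability tending to one, every example $\mu$ has at least $c_1N$ neurons with $|w_{i0}\cdot x_t^\mu-x_0|\le\tau$. Discard the $o(N)$ neurons of Lemma 3(a). Also discard those whose readout weight is smaller than $c_2$ in absolute value. By Lemma 1(d) and Markov's inequality, at least $c_1N/2$ neurons remain for every $\mu$, with probability arbitrarily close to one when $c_2$ is small.

For example $\mu$, shift the pre-activations of its remaining neurons by $x\operatorname{sign}(a_i)$, where $|x|\le\tau$. Its output changes monotonically in $x$, at rate at least $c\sqrt N$. So some $|x|\le C|e_\mu|/\sqrt N$ cancels $e_\mu$. Since $\Sigma_{tt}\succeq cI$, all these shifts can be realized together by a change in $W$ of norm at most $C\|e\|$. This gives $\Theta'$.

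Define the Lagrangian

$$\mathcal H(\Theta)=\tfrac12\|\Theta-\hat\Theta_{t-1}\|^2-\sum_ia_ih_t(w_i)+\hat v_t\cdot Y_t-\tfrac\varepsilon2\|\hat v_t\|^2.$$

By the induction hypothesis,

$$E_t(\Theta_t)\le E_t(\Theta')=\mathcal H(\hat\Theta_t)+o(N).$$

In particular, $\Delta=\Theta_t-\hat\Theta_t$ has norm $O(\sqrt N)$. Next use $\|e\|^2/(2\varepsilon)\ge\hat v_t\cdot e-\varepsilon\|\hat v_t\|^2/2$ for the residual of $\Theta_t$, or use the constraint when $\varepsilon=0$. This gives $E_t(\Theta_t)\ge\mathcal H(\Theta_t)-o(N)$. Thus

$$\mathcal H(\Theta_t)\le\mathcal H(\hat\Theta_t)+o(N). \tag{S8}$$

**Quadratic growth of the Lagrangian.** Put $\Delta h_i=h_t(\hat w_{it}+\Delta w_i)-h_t(\hat w_{it})$. Expanding exactly,

$$\begin{aligned}\mathcal H(\Theta_t)-\mathcal H(\hat\Theta_t)={}&\tfrac12\|\Delta\|^2-\sum_i\Delta a_i\,\Delta h_i\\&+\sum_i\Delta a_i\big(\hat a_{it}-\hat a_{i,t-1}-h_t(\hat w_{it})\big)\\&-\sum_i\hat a_{it}\big(\Delta h_i-d_{it}\cdot\Delta w_i\big).\end{aligned}$$

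By (6) and Lemma 1(a), $h_t$ is globally $(1-c)$-Lipschitz with probability tending to one. The first line is therefore at least $c\|\Delta\|^2/2$. The second line is $o(N)$ by Lemma 3(c).

For the third line, fix $M$ and suppose $\|w-w_{i0}\|\le2M$. Split the examples according to whether their pre-activation moves by more than $\tau$. This gives

$$\big|h_t(w)-h_t(w_{i0})-d_{it}\cdot(w-w_{i0})\big|\le CM\frac{\|\omega_\tau(X_tw_{i0})\odot\hat v_t\|}{\sqrt N}+\frac{CM^2}{\tau}\frac{\|\hat v_t\|_\infty}{\sqrt N}.$$

By Hoeffding's inequality,

$$\max_\mu\frac1N\sum_i\omega_\tau(w_{i0}\cdot x_t^\mu)^2\le\mathbb E\omega_\tau(g)^2+o(1).$$

With Lemma 1(c), the mean square of the preceding bound over $i$ vanishes as $N\to\infty$ and then $\tau\to0$. So the neurons with $\|\hat w_{it}-w_{i0}\|\le M$ and $\|\Delta w_i\|\le M$ contribute $o(N)$ to the third line.

The other neurons form a set $\mathcal B$ of size $O(N/M^2)$. They contribute at most

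$$2\sum_{i\in\mathcal B}|\hat a_{it}|\,\|\Delta w_i\|\le2\|\Delta\|\Big(|\mathcal B|\sum_i\hat a_{it}^4\Big)^{1/4}=O(N/\sqrt M).$$

Letting $M\to\infty$ shows that the third line is $o(N)$. With (S8), this proves (S7). ∎

## C Long-Term Theory

We now assume A3 and $\alpha\le\bar\alpha$, and write $\alpha$ for $P/N$. Constants do not depend on $t$, $N$, $\alpha$ or $u_0$. Put $\bar u=1+u$. For scalar random variables, $\|\cdot\|$ denotes the $L^2$ norm.

Define the *frozen* process by setting $R_{ts}=1$ and $U_{ts}=u$ in (3):

$$v^u=\mathcal G^u(JY-\sqrt u\,\zeta),\qquad \mathcal G^u=\big((K+u\Lambda)_{\rm low}+\varepsilon I\big)^{-1}.$$

Its drift function is

$$\Gamma_t(u)=\frac1P\,\mathbb E\big[2Y_t\cdot v^u_t-v_t^{u\top}(K_{tt}+2\varepsilon I)v_t^u\big].$$

**Proposition 1.** *There is $\delta>0$ such that a solution of (2)–(4) can be continued from time $t-1$ to time $t$ as long as $\sqrt\alpha/\bar u_{s}\le\delta$ for all $s<t$. The solution is regular, and*

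$$u_t-u_{t-1}=\alpha\,\Gamma_t(u_{t-1})+O\big(\alpha^{3/2}/\bar u_{t-1}^2\big). \tag{S9}$$

*Its test error is $\nu_tu_t+O(1)$, with $c\le\nu_t\le C$.*

We use the following form of the Combes–Thomas argument [19].

**Lemma 4.** *Let $H$ be block lower triangular, with $\|H_{rs}\|\le C\theta^{r-s}$ for some $\theta<1$, and $x^\top Hx\ge c\|x\|^2$. Then $\|(H^{-1})_{rs}\|\le(2/c)\theta_0^{r-s}$, where $\theta_0\in(\theta,1)$ depends only on $C,c,\theta$.*

*Proof.* Conjugation by $\operatorname{diag}(\theta_0^{-r})$ changes $H$ by at most $C\sum_{j\ge0}\theta^j(\theta_0^{-j}-1)$ in norm. This is at most $c/2$ when $\theta_0$ is close to 1. The conjugated inverse then has norm at most $2/c$. ∎

If a block matrix $M$ is positive semidefinite, then

$$2x^\top M_{\rm low}x=x^\top Mx+\sum_rx_r^\top M_{rr}x_r\ge\sum_rx_r^\top M_{rr}x_r. \tag{S10}$$

With (S1), Lemma 4 shows that the blocks of $\Lambda_{\rm low}^{-1}$ and of $\bar u\,\mathcal G^u$ decay exponentially, uniformly in $u\ge0$.

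### C.1 Construction of the Solution

Put $\theta=\sqrt q$ and $c_{rs}=Q_{rs}-\chi_{rs}$. We maintain the bounds

$$|c_{rs}|\le M\alpha\,\theta^{r-s}/\bar u_{r-1},\qquad\|\xi_r\|^2\le M\alpha/\bar u_{r-1}. \tag{S11}$$

We choose the constants in this order: $\vartheta>1$ close to 1, then $M$ large, then $\delta$ small.

Suppose (S11) holds for $r\le t$, where the values at $r=t$ need not yet be self-consistent. Define $a_r$ by (2), and $R$ by

$$R_{rs}-R_{r-1,s}=\mathbf 1_{r=s}+\sum_jc_{rj}R_{js}.$$

We claim that

$$\|a_r-a_{r-1}\|\le C_M\sqrt{\frac{\alpha}{\bar u_{r-1}}},\qquad \frac{\bar u_r}{\bar u_{r-1}},\ R_{rr},\ \frac{R_{rs}}{R_{r-1,s}}=1+O\Big(\frac{C_M\sqrt\alpha}{\bar u_{r-1}}\Big) \tag{S12}$$

for $s<r$. In particular, these ratios lie in $[\vartheta^{-1},\vartheta]$ when $\delta$ is small.

To prove the claim, assume it for earlier times. For $j<r$ we then have $\|a_j\|\le\vartheta^{r-j}\sqrt{\bar u_{r-1}}$ and $R_{js}\le\vartheta^{r-j}R_{r-1,s}$. Since $\vartheta\theta<1$ and $|c_{rr}|\le1/2$, summing the two recursions gives the bounds on $a_r$ and $R$. The bound on $a_r$ implies $|u_r-u_{r-1}|\le C_M\sqrt\alpha$, which completes the induction.

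Now divide block $(r,s)$ of the matrix in (3) by $\sqrt{\bar u_r\bar u_s}$. The resulting blocks are bounded by $C\theta^{r-s}$. If every $R_{rs}$ were 1, the quadratic form would be at least $c\|x\|^2$, by (S10) applied to $K+U\circ\Lambda$. The actual $R$ changes the matrix by at most $C\sum_j(\vartheta^{j+1}-1)q^j$ in norm, which is below $c/2$ for $\vartheta$ near 1. Lemma 4 gives

$$\|\mathcal G_{rs}\|\le C\theta_0^{r-s}/\sqrt{\bar u_r\bar u_s}.$$

Here $\theta_0$ does not depend on $\vartheta$ or $M$, and we take it large enough to serve for $\mathcal G^u$ as well. We also require $\vartheta^{10}\theta_0<1$. Summing geometric series yields

$$\begin{gathered}\|\mathbb Ev_r\|\le\frac{C\sqrt P}{\bar u_r},\qquad\mathbb E\|v_r\|^2\le\frac{CP}{\bar u_r},\\ |Q_{rs}|+|\chi_{rs}|+|\Xi_{rs}|\le\frac{C\alpha\,\theta^{r-s}}{\bar u_{r-1}}\qquad(s\le r),\end{gathered} \tag{S13}$$

where $Q,\chi,\Xi$ are computed from (4). The constant does not depend on $M$, and we take $M$ to exceed it.

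It remains to make time $t$ self-consistent. Let $e$ be a new unit Gaussian variable, orthogonal to all earlier ones. Take trial values $(c_{t1},\dots,c_{tt},\xi_t)$ satisfying (S11), with

$$\xi_t\in\operatorname{span}(\xi_1,\dots,\xi_{t-1})+\mathbb R_{\ge0}\,e.$$

These values form a compact convex set. They determine new coefficients $c_{ts}$ and a new last row of the positive semidefinite matrix $\Xi$. Exactly one vector in the half-space has the inner products given by this row, and it depends continuously on the row.

By (S13), this map sends the set into itself. Brouwer's theorem gives a fixed point. The solution is regular, because $u_t\ge R_{t1}^2u_0\ge\vartheta^{-2t}u_0$ and the left side of (6) is at most $C\alpha/\bar u_t\le1/2$.

### C.2 Drift of the Readout Norm

Fix $t$, and write $u=u_{t-1}$ and $\delta_t=\sqrt\alpha/\bar u$. By (S12), for $s\le r\le t$,

$$|R_{rs}-1|+|U_{rs}-u|/\bar u\le C\delta_t\,\vartheta^{2(t-s)}.$$

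The resolvent identity and the decay of $\mathcal G$ and $\mathcal G^u$ then give

$$\|\mathcal G_{rs}-\mathcal G^u_{rs}\|\le C\delta_t\,\theta_0^{r-s}\vartheta^{4(t-s)}/\bar u. \tag{S14}$$

Summing over the past, we obtain

$$\|\mathbb Ev_t-\mathbb Ev_t^u\|\le\frac{C\delta_t\sqrt P}{\bar u},\qquad\|\operatorname{Cov}v_t-\operatorname{Cov}v_t^u\|\le\frac{C\delta_t}{\bar u}. \tag{S15}$$

Write $a_t-a_{t-1}=\xi_t+m$, where $m=\sum_sc_{ts}a_s$. We have

$$\mathbb Ea_t\xi_t=\sum_sR_{ts}\Xi_{ts},\qquad\mathbb E\,v_t\cdot\eta_t=-N\sum_s\chi_{ts}U_{ts}.$$

Taking the inner product of (3) with $v_t$ therefore gives the exact identity

$$\mathbb E\,a_t(\xi_t+m)=\mathbb E\,v_t\cdot(Y_t-\varepsilon v_t)/N. \tag{S16}$$

We next show that $m$ is much smaller than its individual terms suggest. By (S13), both the right side of (S16) and $\mathbb Ea_t\xi_t$ are $O(\alpha/\bar u)$. Hence $\mathbb Ea_tm=O(\alpha/\bar u)$.

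If $u_t\ge1$, the component of $m$ along $a_t$ thus has norm $O(\alpha\bar u^{-3/2})$. By (S11) and (S12), the orthogonal component has norm at most

$$\sum_s|c_{ts}|\,\|a_s-a_t\|=O\big((\alpha/\bar u)^{3/2}\big).$$

If $u_t<1$, then (S11) directly gives $\|m\|=O(\alpha)$. In both cases $\|m\|\le C\alpha\bar u^{-3/2}$, and so

$$\|\xi_t+m\|^2=\Xi_{tt}+O(\alpha^{3/2}/\bar u^2).$$

Insert this, (S16) and (S15) into

$$u_t-u_{t-1}=2\,\mathbb E\,a_t(\xi_t+m)-\|\xi_t+m\|^2.$$

The result is (S9).

For the test error, the residual in (7) has a mean of norm $O(\sqrt P)$, by (S13) and A3. By (S14) and the bound preceding it, freezing changes its variance per coordinate by $O(\delta_t\bar u)=O(1)$. Another use of the resolvent identity gives

$$\big\|(\bar u\,\mathcal G^u-\Lambda_{\rm low}^{-1})_{rs}\big\|\le C(r-s+1)^2\,\theta_0^{r-s}/\bar u. \tag{S17}$$

The frozen variance per coordinate is therefore $\nu_tu+O(1)$. Exponential decay gives $\nu_t\le C$. By A3 and (S1), the conditional covariance of $\zeta_*$ given the training values of $\zeta$ is $\succeq cI$. Hence $\nu_t\ge c$. This proves Proposition 1. ∎

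### C.3 Proof of Theorem 2

By Theorem 1 and Proposition 1, it suffices to study $u_t$. Let $\gamma_t$ be the combination (8) before averaging over time. By (S17), $\Gamma_t(u)=\gamma_t/\bar u+O(\bar u^{-2})$. So (S9) gives

$$\bar u_t^2-\bar u_{t-1}^2=2\alpha\gamma_t+O(\alpha/\bar u_{t-1}). \tag{S18}$$

Let $\gamma\neq0$. Choose $n$ so that the averages of $\gamma_t$ over windows of length at least $n$ are within $|\gamma|/4$ of $\gamma$. This holds up to any fixed horizon once $N$ is large. Choose a level $\ell\ge\sqrt{\bar\alpha}/\delta$ above which the error in (S18) is at most $\alpha|\gamma|/2$.

Consider $j$ consecutive steps, each starting from $\bar u\ge\ell$. Over these steps, $\bar u^2$ changes by $2\alpha\gamma j$, up to an error of at most $\alpha|\gamma|j+Cn$.

**(a)** Take $\alpha<\delta^2$, so that Proposition 1 applies at all times. A single step changes $\bar u$ by at most $C$. Each excursion above $\ell$ therefore starts from at most $\max(\bar u_0,\ell+C)$. Since $\gamma<0$, it raises $\bar u^2$ by at most $Cn$. So $u_t$ is bounded.

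**(b)** Take $\bar u_0^2\ge\ell^2+Cn$. By induction, $\bar u_t^2\ge\ell^2+\alpha\gamma t$, so Proposition 1 applies at all times. The errors in (S18) sum to $o(t)$, which proves (9).

**(c)** Multiply the labels by $y$, and put $z=\mathbb Ev^u$. Let $I$ be a window of $n$ tasks. By (S10), the contribution of $z$ to $P\sum_{s\in I}\Gamma_s(u)$ is

$$z_I^\top(K+u\Lambda)z_I+u\sum_{s\in I}z_s^\top\Lambda_{ss}z_s+O(y^2P/\bar u).$$

The last term accounts for the tasks before $I$. The equation defining $z$ also gives

$$C\bar u\,\|z_I\|\ge cy\sqrt{nP}-Cy\sqrt P.$$

The fluctuations of $v^u$ contribute at least $-Cu/\bar u^2$ to each $\Gamma_s$. Hence, for large $n$,

$$\sum_{s\in I}\Gamma_s(u)\ge(cy^2-C)\frac{nu}{\bar u^2}-\frac{Cy^2}{\bar u}.$$

Choose $y$, and then $n$, so that the right side is at least $1/\bar u$ for all $u\ge u_0$. Letting $u\to\infty$ shows that $\gamma>0$.

Differentiating $\mathcal G^u$ gives $|\Gamma_s'(u)|\le C_y/\bar u^2$. For small $\alpha$, (S9) then shows that $u$ increases by at least $\alpha/(2\bar u)$ over each window. So $u$ eventually reaches the level required in (b), and that argument applies from then on. ∎

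Finally, $\gamma_{\rm res}>0$, because

$$\sum_{t\le T}\mathbb E\|r_t\|^2\ge\|\Lambda_{\rm low}\|^{-2}\sum_{t\le T}\operatorname{Tr}K_{tt}\ge cPT.$$

### C.4 The Uncentered Error

Omitting $J$ can only increase the error, so we need only an upper bound. A minimizer changes $w_i$ within the row space of $X_s$ at time $s$. Also, $\|W_s-W_{s-1}\|_F^2/N=u_sQ_{ss}+o(1)\le C$.

By A3, the pre-activations on $X_t$, on the test inputs and on $X_1$ have each moved by at most $C\sqrt N$ in Frobenius norm, uniformly in $t$. So $\|\tilde A(W_t)\|\le C$ on these sets. The average outputs on any two of them therefore differ by $O(\sqrt{u_t/\alpha})$.

The average training residual is $O(1)$, since $E_t(\Theta_t)=O(N)$ uniformly in $t$. At fixed $\alpha$, omitting $J$ thus adds $O(\bar u_t)$ to the error, which preserves all the stated orders of growth.

## D Solvable Task Sequences

### D.1 Proof of Corollary 1

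These sequences satisfy A1–A3. First solve the frozen equation without $J$. It decouples across inputs. A new input has

$$v^u_t=\frac{Y_t-\sqrt u\,\zeta}{k+\kappa u},$$

and a carried input has

$$v^u_t=\frac{Y_t-Y_{t-1}}{k+\kappa u}.$$

By the balance of the labels, the mean of this solution is orthogonal to $\mathbf 1$. It therefore also solves the equation with $J$. The projection changes the covariance by a matrix of bounded rank, which does not affect normalized traces in the limit. For $t\ge2$ we obtain

$$\begin{aligned}\Gamma_t(u)&\to\frac{2(1-\rho+2\rho\rho_{\rm flip})}{k+\kappa u}-k\,\frac{(1-\rho)(1+ku)+4\rho\rho_{\rm flip}}{(k+\kappa u)^2}\\&=\frac{k(1-\rho)+\kappa^2\gamma u}{(k+\kappa u)^2},\end{aligned}$$

with $\gamma$ as in (10). For small $\alpha$, Proposition 1 applies at all times, and

$$u_t-u_{t-1}=\alpha\,\frac{k(1-\rho)+\kappa^2\gamma u_{t-1}+O(\sqrt\alpha)}{(k+\kappa u_{t-1})^2}.$$

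Take $\alpha$ so small that the error term is below $k(1-\rho)/2$.

- If $\gamma>0$, then $u_t\to\infty$, and (S18) gives (9).
- If $\gamma=0$, the increments are of order $\bar u_{t-1}^{-2}$, so $u_t^3\asymp t$.
- If $\gamma<0$, the steps are $O(\alpha)$. Outside an $O(\sqrt\alpha)$ neighborhood of $k(1-\rho)/(\kappa^2|\gamma|)$, they point toward that value, and their size is bounded below on bounded sets. So $u_t$ enters and remains in a slightly larger neighborhood.

In each case, the statement about $G_t$ follows from Proposition 1. ∎

### D.2 Proof of Corollary 2

Here $Q,\chi,\Xi$ are diagonal. Write $u=u_t$, $R=R_{tt}$ and $V=V_t=\mathbb E\|v_t\|^2/N$. Up to $o(1)$, equations (2)–(4) reduce to

$$V=\frac{\alpha(1+ku)}{(kR+\kappa u)^2},\qquad 1-\frac1R=\frac{\alpha(\kappa-k^2R)}{(kR+\kappa u)^2},\qquad u=R^2(u_{t-1}+kV), \tag{S19}$$

with $\kappa=1/2$ and $k=0.3408\ldots$

**Existence.** For each $u>0$, the middle equation has a unique root $R\in(1,\kappa/k^2)$, since its left side increases and its right side decreases there. The root is continuous in $u$. The function $u/R^2-kV$ is less than $u_{t-1}$ at $u=u_{t-1}$, and it tends to infinity with $u$. So (S19) has a solution with $u_t>u_{t-1}\ge1$, independent of $N$.

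**Stability.** Condition (6) reads $V<1$. Suppose instead that $V\ge1$. The first equation gives $(k+u/2)^2\le1.1(1+ku)$, so $u<2.06$. The third gives $R^2\le u/(1+k)$, so $R<1.24$ and $1-1/R<0.2$. But the second gives

$$1-\frac1R=V\,\frac{\kappa-k^2R}{1+ku}>\frac{0.355}{1.703}>0.2.$$

This is a contradiction. The solution is therefore regular for every fixed horizon, and Theorem 1 applies.

**Growth.** Since $u_t-u_{t-1}\ge kV_t$, the sequence $u_t$ diverges. Expanding (S19) at large $u$ gives

$$u_t-u_{t-1}=u(1-R^{-2})+kV=\frac{\alpha(2\kappa-k^2)}{\kappa^2u}+O(u^{-2}).$$

Hence $u_t\sim\sqrt{2\alpha\gamma t}$.

In (7), the test residual is $JY_*-\eta_*-b_t(Y_t-\eta_t)$ for a bounded scalar $b_t$. Its variance per coordinate lies between $cu_t$ and $Cu_t$, by (S1). So $G_t\asymp\sqrt t$.

**Forgetting.** Equation (2) reads $a_t=R_{tt}(a_{t-1}+\xi_t)$, with independent $\xi_t$. Put $\pi_t=\prod_{s=2}^tR_{ss}$. Then $R_{t1}=\pi_tR_{11}$ and $U_{t1}=\pi_tu_1$. With $D_1$ as the probe, the residual in (7) is $(1-\pi_t)Y_1-(\eta_*-\pi_t\eta_1)$. Therefore

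$$F_{t,1}\to(1-\pi_t)^2+k(u_t-\pi_t^2u_1).$$

Since $V_s/u_{s-1}\asymp1/s$,

$$\frac{\pi_t^2u_1}{u_t}=\prod_{s=2}^t\Big(1+\frac{kV_s}{u_{s-1}}\Big)^{-1}\to0.$$

It follows that $F_{t,1}\sim ku_t$. ∎
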